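# Kraft inequalities for the identifiability of polynomial networks with partial excitation and measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive networks with known topology and delays whose edges carry generic nonlinear polynomials vanishing at zero. Every node is excited or measured and lies on a walk from an excited node to a measured node. The candidate models are polynomials of unrestricted degree. We show that the vertex-disjoint path condition is the degree-one case of Kraft's inequality: a path whose edge degrees have product $D$ uses only a fraction $1/D$ of the node that it leaves. For every digraph, cycles included, the measurements determine the network up to finitely many parameters if and only if this inequality holds at the dominating nodes. The condition can be checked in polynomial time. If the inequality holds along forests that join the excited nodes to the in-neighbors of each node, the network is determined uniquely. We deduce necessary and sufficient conditions for uniqueness in two families with synchronous delays: series-parallel networks excited at their source, and fully connected layered networks of uniform degree.

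## I. Introduction

Identifying the edges of a network requires actuators and sensors, and one would like to use few of them. For linear networks in which all the nodes are measured, generic identifiability is characterized by the existence of vertex-disjoint paths from the excited nodes to the in-neighbors of each node [2], [3]. A node with $m$ in-neighbors therefore calls for $m$ actuators.

Nonlinear edges change the problem. When all the nodes of a directed acyclic graph (DAG) are excited, measuring the sinks is enough [4], [5]. For partial excitation, Vizuete and Hendrickx [1] proved that measuring an excited node adds no information, and that vertex-disjoint paths remain sufficient under a genericity assumption. They also gave a network of pure cubes that cannot be identified by exciting its source. In [6] they showed that the path condition is necessary for non-additive polynomial models, but not for the additive model. Networks with a known nonlinearity in the nodes are treated in [7]. These works leave open how many signals a single node can carry in an additive nonlinear network.

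Here we answer this question for generic polynomial edges and polynomial candidates of any degree. Suppose that a node $v$ supplies several in-neighbors $j$ of another node with the same total delay, and that the signal of $j$ has degree $D(v,j)$ in the signal of $v$. The capacity of $v$ is then

$$\sum_j \frac1{D(v,j)}\le 1 .$$

With edges of degree $d$ and paths of lengths $n_j$, this is Kraft's inequality $\sum_j d^{-n_j}\le1$ for prefix codes [8]. For $d=1$ it says that the paths are disjoint.

Our main result, Theorem 3, covers all digraphs, all delays and all degrees at least two, under the natural extension of the assumption of [1] on excited and measured nodes. If one of these inequalities fails, an infinite-dimensional family of networks fits the data. If all of them hold, only finitely many parameters can remain undetermined. Theorem 1 removes these parameters when the inequalities hold along forests. Theorem 2 characterizes identifiability exactly in two families, and exhibits networks that need one actuator where disjoint paths require exponentially many in the depth. We do not characterize when the finite-dimensional remainder vanishes on an arbitrary digraph.

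The underlying equation is $\sum_j g_j\circ\varphi_j=0$, with unknown outer polynomials $g_j$. The case of two terms belongs to Ritt's theory [9], and Lysenko [10] studied it through changes of variable at infinity, which we also use. For shifted powers $\varphi_j$, the equation is related to the Pólya condition of Birkhoff interpolation [11]. The recent papers [12], [13] treat one outer polynomial common to all the terms. In our problem the outer polynomials are unrelated and have unbounded degree, while the inner ones are coupled by the network.

## II. Problem formulation

### A. Model class

Let $G=(V,E)$ be a finite digraph without self-loops or multiple edges. Cycles are allowed. We use the model of [1]:

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big)+u_i^{k-1}. \tag{1}$$

Here $\mathcal N_i$ is the set of in-neighbors of $i$, and $u_i=0$ unless $i$ is excited. The graph and the integer delays $m_{i,j}\ge1$ are known. The network starts at rest: $u^k=0$ for $k<0$ and $y^k=0$ for $k\le0$. Paths of length zero are allowed.

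**Assumption 1.** Every node is excited or measured, can be reached from an excited node, and has a path to a measured node.

For DAGs this is the standing assumption of [1], where it is shown to be necessary for identifiability. Let $\mathcal P$ be the space of real polynomials that vanish at zero.

**Assumption 2.** Each $f_{i,j}$ belongs to $\mathcal P$ and has degree $d_{i,j}\ge2$.

Both assumptions hold throughout. Each $y_i^k$ is a polynomial without constant term in finitely many inputs, which we regard as free variables. The *delay* of a walk is the sum of the delays of its edges, and its *degree* is the product of their degrees.

### B. Identifiability

**Definition 1 (Identifiability).** Let $\mathcal A(f)$ be the set of differences $\tilde f-f$, where $\tilde f\in\mathcal P^E$ gives the same outputs as $f$ at the measured nodes, for all inputs and times. The network is *identifiable* if $\mathcal A(f)=\{0\}$. It is *identifiable up to finitely many parameters* if $\mathcal A(f)$ spans a finite-dimensional space.

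The candidates $\tilde f$ have no prescribed degree. The second property says exactly that the data bound their degrees.

**Definition 2 (Generic network).** We call $f$ *generic* if its $\sum d_{i,j}$ coefficients are algebraically independent over $\mathbb Q$.

Almost every $f$ with given degrees is generic. If the entries of a matrix are polynomials over $\mathbb Q$ in the coefficients of $f$, its rank is maximal at a generic $f$. We may thus bound that rank from below by any special choice of coefficients, even one in which some edges vanish.

For each node $i$, define

$$K_i=\Big\{(g_j)\in\mathcal P^{\mathcal N_i}\;:\;\sum_{j\in\mathcal N_i}g_j\big(y_j^{k-m_{i,j}}\big)=0\ \text{ for all }k\Big\}.$$

By induction on time, adding an element of $\bigoplus_iK_i$ to $f$ changes no output. Hence $\bigoplus_iK_i\subseteq\mathcal A(f)$.

## III. Necessary conditions for identifiability

A *backward walk* from $j$ follows edges against their direction and stops at the first excited node, which may be $j$. It is infinite if it meets no excited node.

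**Definition 3 (Domination).** A node $v$ *dominates* $j$ *with lag* $\ell$ if every backward walk from $j$ meets $v$, and does so for the first time after a delay $\ell$. We then denote by $D(v,j)$ the largest degree of a path from $v$ to $j$.

Every node dominates itself, with $D(j,j)=1$. If $v$ dominates $j$, let $G(v,j)$ be the union of the backward walks from $j$, each cut at its first visit to $v$. This subgraph is acyclic, since a cycle would give a backward walk avoiding $v$, and it contains all the paths from $v$ to $j$. Its nodes other than $v$ are unexcited, are dominated by $v$, and have all their incoming edges in $G(v,j)$. Therefore

$$y_j^k=\varphi_{v,j}\big(y_v^{k-\ell}\big),\qquad \varphi_{v,j}\in\mathcal P,\quad\deg\varphi_{v,j}\le D(v,j). \tag{2}$$

The degree equals $D(v,j)$ for generic $f$, because nothing cancels when all the coefficients are positive.

A shortest backward walk shows that two distinct nodes cannot dominate each other. It follows that domination is transitive and that lags add. Of two dominators of $j$, the one with the larger lag dominates the other. We call a node a *head* if no other node dominates it. Each node is dominated by exactly one head.

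**Definition 4 (Kraft condition).** Let $\mathcal N_i(v,\ell)$ be the set of $j\in\mathcal N_i$ that $v$ dominates with lag $\ell-m_{i,j}$. The *Kraft condition* is

$$\sum_{j\in\mathcal N_i(v,\ell)}\frac1{D(v,j)}\le1\qquad\text{for all }i,v,\ell. \tag{3}$$

It can be checked in polynomial time. To decide whether $v\ne j$ dominates $j$, one checks that the nodes with a path to $j$ in $G-v$ are unexcited and induce a DAG, and that the paths from $v$ to $j$ have equal delays. These delays and $D(v,j)$ are computed by dynamic programming.

**Proposition 1.** If (3) fails, then $\mathcal A(f)$ contains an infinite-dimensional space, for every $f$ with the given degrees.

*Proof.* Let one of the sums in (3) be $\kappa>1$, and let $n$ be a common multiple of its denominators. The tuples of polynomials $g_j\in\mathcal P$ with $\deg g_j\le n/D(v,j)$, $j\in\mathcal N_i(v,\ell)$, form a space of dimension $\kappa n$. The map $(g_j)\mapsto\sum_jg_j\circ\varphi_{v,j}$ takes values in a space of dimension $n$, and by (2) its kernel lies in $K_i$. Thus $\dim K_i\ge(\kappa-1)n$ for arbitrarily large $n$. ∎

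## IV. Full measurement equivalence

The next statement adapts [1, Proposition 3] to polynomial networks with cycles.

**Proposition 2.** $\mathcal A(f)=\bigoplus_iK_i$.

*Proof.* Let $\tilde f$ reproduce the measurements, and let $M$ be the set of nodes whose outputs always agree in the two networks. Suppose that $M\ne V$. By Assumption 1, some edge enters $M$ from outside. Choose such an edge $j\to i$ with the least delay $m$. The node $j$ is not measured, so it is excited.

Fix $k>m$ and put $x=u_j^{k-m-1}$. Write $y_j^{k-m}=x+F$ and $\tilde y_j^{k-m}=x+\tilde F$, where $F$ and $\tilde F$ do not involve $x$. Every other walk from $j$ to $i$ has at least two edges, one of which enters $M$, so its delay exceeds $m$. Differentiating $y_i^k=\tilde y_i^k$ with respect to $x$ thus gives

$$f_{i,j}'(x+F)=\tilde f_{i,j}'(x+\tilde F).$$

Setting the other inputs to zero yields $f_{i,j}'=\tilde f_{i,j}'$. A nonconstant polynomial has no nonzero period, so $F=\tilde F$. Hence $j\in M$, a contradiction.

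Therefore $M=V$, and subtracting the two versions of (1) gives $\tilde f-f\in\bigoplus_iK_i$. ∎

## V. Identifiability conditions for partial excitation and measurement

### A. Kraft forests

**Definition 5 (Kraft forest).** A *Kraft forest* for $i$ is a union $T$ of vertex-disjoint out-trees of $G$, rooted at excited nodes, that contains $\mathcal N_i$ and satisfies

$$\kappa_v:=\sum_{j\in\mathcal N_i\text{ at or below }v}\frac1{D_T(v,j)}\le1\qquad\text{for all }v\in T.$$

Here $D_T(v,j)$ is the degree of the path from $v$ to $j$ in $T$.

Vertex-disjoint paths from excited nodes to $\mathcal N_i$ form a Kraft forest.

**Theorem 1 (Forests).** A generic network is identifiable if every node has a Kraft forest.

The proof rests on a version of the Pólya condition that is stable under composition. Let $\Pi_n$ be the space of real polynomials of degree at most $n$. A finite-dimensional space $W\subset\mathbb R[x]$ containing $1$ has *density at most* $\alpha$ if $\dim(W\cap\Pi_n)\le1+\alpha n$ for all $n\ge0$.

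**Lemma 1.** Let $W$ and $U$ have densities at most $\alpha$ and $\kappa$, and let $\gamma=\alpha+\kappa/d\le1$. There is a polynomial $\psi$ of degree $d$ such that $W\cap(U\circ\psi)=\mathbb R$ and $W+U\circ\psi$ has density at most $\gamma$.

*Proof.* Put $w(n)=\dim(W\cap\Pi_n)-1\le\alpha n$. Let $X$ consist of the positive degrees of elements of $U$, multiplied by $d$. Then $|X|=\dim U-1$ and $|X\cap[0,N]|\le\kappa N/d$. Let $r_n$ be the dimension of the image of $U\circ\psi$ modulo $W+\Pi_n$. It suffices to obtain

$$r_n\ge|X|-(\gamma n-w(n))\qquad\text{for all }n\ge 0. \tag{4}$$

Indeed, the case $n=0$ is the first assertion. The intersection of $W+U\circ\psi$ with $\Pi_n$ then has dimension $1+w(n)+|X|-r_n\le1+\gamma n$. Inequality (4) is trivial for large $n$, so only finitely many $n$ matter.

Take $\psi=\lambda(x-a)^d$. As $\lambda\to\infty$, the space $U\circ\psi$ tends to the span of $1$ and the $(x-a)^e$, $e\in X$. Now substitute $ax$ for $x$ and let $a\to\infty$. This span becomes that of $1$ and the $(x-1)^e$, while $W+\Pi_n$ tends to the monomial space with the same degrees. Ranks cannot increase in a limit. It is therefore enough to prove (4) with $r_n$ replaced by the rank of

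$$\Big(\tbinom eq\Big)_{e\in X,\ q\in Y},$$

where $Y$ is the set of nonnegative integers that are not degrees of elements of $W+\Pi_n$.

For every $N$,

$$|X\cap[0,N]|-|Y\cap[0,N]|\le\gamma n-w(n).$$

For $N\le n$, this holds because the left side is at most $\kappa n/d$. For $N>n$, we have $|Y\cap[0,N]|=N-n-w(N)+w(n)$, so the left side is at most $(\gamma-1)N+n-w(n)$, and $\gamma\le1$.

Delete the $\lfloor\gamma n-w(n)\rfloor$ smallest elements of $X$, or all of them if there are fewer. The remaining elements $e_1<\dots<e_s$ and the first elements $q_1<\dots<q_s$ of $Y$ satisfy $q_l\le e_l$ for all $l$. Under this condition $\det\big(\binom{e_l}{q_{l'}}\big)>0$, by Gessel and Viennot [14]. This proves (4). ∎

*Proof of Theorem 1.* Fix $i$, a degree bound $N$ and a large time $k$. By Proposition 2 and genericity, it suffices to find one choice of coefficients for which

$$(g_j)\mapsto\sum_jg_j\big(y_j^{k-m_{i,j}}\big),\qquad g_j\in\mathcal P\cap\Pi_N,$$

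is injective. Prune the Kraft forest until all its leaves belong to $\mathcal N_i$. The inequalities then force $\mathcal N_i$ to be exactly its set of leaves. Set the other edges to zero and keep only the inputs at the roots, constant in time. Different trees have independent inputs, so we may consider a single tree.

We first allow constant terms on its edges and work upward from the leaves. At a leaf $j$, take $U_j=\Pi_N$, which has density at most $\kappa_j=1$. At any other node $v$, start from $W=\mathbb R$ and apply Lemma 1 once for each child $c$. This gives edge polynomials $\psi_{c,v}$ such that

$$U_v=\sum_cU_c\circ\psi_{c,v}$$

is a direct sum modulo constants, with density at most $\sum_c\kappa_c/d_{c,v}=\kappa_v$.

Let $z_v(x)$ be the resulting signal at $v$ when the root has value $x$. The spaces $\Pi_N\circ z_j$ at the leaves are independent modulo constants. Finally, replace $\psi_{c,v}(x)$ by $\psi_{c,v}(x+z_v(0))-z_c(0)$. The new edges vanish at zero, the signals become $z_v-z_v(0)$, and the spaces $\Pi_N\circ z_j$ are unchanged. ∎

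### B. Identifiability of series-parallel and layered networks

The delays of a DAG are *synchronous* if paths with the same ends have the same delay. This is the worst-case setting of [1]. A *bridge* is a subdivision of the digraph with edges $a\to b$, $a\to c$, $b\to c$, $b\to i$ and $c\to i$. Two-terminal series-parallel DAGs contain no bridge [15].

**Theorem 2 (Exact conditions).** Let $f$ be generic.

1. Let $G$ be a DAG with no bridge, synchronous delays and a single source, which is the only excited node. The network is identifiable if and only if (3) holds.
2. Let $G$ consist of layers $V_0,\dots,V_h$ and all the edges from each layer to the next, with a common degree $d$ and a common delay. The network is identifiable if and only if $V_s$ has at most $d|V_{s-1}|$ unexcited nodes for each $1\le s<h$. The least number of excited nodes is therefore
$$|V_0|+\sum_{s=1}^{h-1}\max\{0,\ |V_s|-d|V_{s-1}|\}.$$

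*Proof.* 1) Necessity is Proposition 1. For sufficiency, fix $i$ and let $T$ be a tree formed by paths of maximal degree from the source to $\mathcal N_i$. For $v\in T$, let $J$ be the set of in-neighbors at or below $v$, and let $b$ be their last common ancestor. Then $\kappa_v\le\kappa_b$. If $b$ dominates all of $J$, then $\kappa_b\le1$ by (3).

Otherwise, some path from the source to $J$ avoids $b$. Let $T_J$ be the union of the paths of $T$ that end in $J$. The avoiding path has a segment from a node $a$ above $b$ to a node $c$ below $b$ in $T_J$, with no interior node in $T_J$. Choose $j\in J$ at or below $c$. Choose $j'\in J$ whose path from $b$ shares only $b$ with the path to $c$. The segment, the paths of $T$ from $a$ to $j$ and $j'$, and the edges $j\to i$ and $j'\to i$ form a bridge. This is excluded, so $T$ is a Kraft forest and Theorem 1 applies.

2) At a given time, the outputs of the unexcited nodes of $V_s$ are linear combinations of the first $d$ powers of $|V_{s-1}|$ signals. If there are more than $d|V_{s-1}|$ of them, they are linearly dependent, with coefficients independent of time. Then $K_i\ne0$ for $i\in V_{s+1}$.

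Conversely, fix $i\in V_{s+1}$. Give each unexcited node of $V_1,\dots,V_s$ a parent in the preceding layer, with at most $d$ children per parent. Induction from the leaves gives $\kappa_v\le1$, and Theorem 1 applies. ∎

**Example 1.** Join an excited source to a sink by parallel two-edge branches with equal delays, and let $d_1,\dots,d_m$ be the degrees of the first edges. The generic network is identifiable if and only if $\sum_j1/d_j\le1$. Three generic cubic branches can thus be identified, and four never can. In particular, the failure in [1, Example 2], which has two branches, disappears in the polynomial class when the pure cubes are replaced by generic cubics.

**Example 2.** A generic layered network of widths $1,d,d^2,\dots,d^{h-1},1$ is identifiable with one excited node. Vertex-disjoint paths require at least $d^{h-1}$.

### C. Identifiability of general digraphs

**Theorem 3 (Digraphs).** For every digraph and all delays, a generic network satisfying Assumptions 1 and 2 is identifiable up to finitely many parameters if and only if the Kraft condition (3) holds.

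**Remark 1.** The finitely many parameters can occur. A layered network of widths $2,\,2d+1,\,1$ with only its sources excited satisfies (3), but it is not identifiable by Theorem 2.

Condition (3) constrains only the dominating nodes, so a Kraft forest need not exist and a different argument is required. We use four lemmas. The first separates different heads. The second turns a bound on degrees into a question about a matrix over a group algebra. The last two answer that question by assigning arcs of a circle to the in-neighbors.

**Lemma 2 (Different heads).** Let $f$ be generic, let $r,r'$ be heads, and let $(r,\ell)\ne(r',\ell')$. For large $k$, the linear parts of $y_r^{k-\ell}$ and $y_{r'}^{k-\ell'}$ are linearly independent.

*Proof.* The coefficients of these linear parts are sums, over walks with a given delay, of products of the gains $f_{i,j}'(0)$. Both parts are nonzero for large $k$. If $r=r'$, their most recent inputs differ, and we are done.

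Let $r\ne r'$. It suffices to find one suitable choice of gains. If two vertex-disjoint paths lead from excited nodes to $r$ and $r'$, give them unit gains and set the other gains to zero.

Otherwise, by Menger's theorem, some node $v$ lies on all the paths from excited nodes to $\{r,r'\}$. Choose $v$ closest to $\{r,r'\}$. By Menger's theorem again, there are paths $P,P'$ from $v$ to $r,r'$ that share only $v$. We may assume that $r\ne v$.

Since $v$ does not dominate $r$, the walks from $v$ to $r$ that do not return to $v$ do not all have the same delay. (A backward walk that avoids $v$ is infinite, so it contains a cycle, which gives such walks with unbounded delay.) Take one whose delay differs from that of $P$, and cut it at its visits to $P\cup P'$. Let $\delta$ denote the delay from $v$ along $P\cup P'$. Some piece $Q$, from a node $x$ to a node $x'\ne v$, has a delay different from $\delta(x')-\delta(x)$.

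Let $P_0$ be a path from an excited node to $v$. By the defining property of $v$, it meets $P\cup P'\cup Q$ only at $v$. Give unit gains to $P_0\cup P\cup P'\cup Q$, set the other gains to zero, and keep only the input at the start of $P_0$. Exactly one of $P,P'$ contains $x'$. Its end is reached with at least two different delays, while the end of the other path is reached by exactly one walk. The two linear parts are therefore independent. ∎

For a formal series $\sigma=t+O(t^2)$, let $C_\sigma$ be the operator $h\mapsto h\circ\sigma$ on the field $\mathbb C((t))$ of Laurent series. Put

$$\Gamma_p=\{C_\sigma:\sigma=t+O(t^{p+1})\}.$$

These groups are normal in $\Gamma_1$, and $\Gamma_1/\Gamma_p$ is nilpotent. The coefficient of $t^{p+1}$ identifies $\Gamma_p/\Gamma_{p+1}$ with $\mathbb C$. The next lemma is inspired by the theory of Hughes-free division rings [17], [18], although it uses no result from that theory.

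**Lemma 3 (Composition operators).** Let $A$ be a square matrix with entries in $\Gamma_1\cup\{0\}$. Suppose that, for some $p$, it acts injectively on column vectors over the group algebra $\mathbb C[\Gamma_1/\Gamma_p]$. Then there is a finite set that contains the lowest exponent of every nonzero component of every solution of $Ah=0$ in Laurent series.

*Proof.* We use four standard facts, where Noetherian means on both sides.

- An Ore extension of $\mathbb C[t]$ by a derivation is Noetherian [19, Ch. 1].
- A crossed product of a Noetherian ring with a polycyclic group is Noetherian [19, Ch. 1].
- A Noetherian domain has a two-sided division ring of fractions [19, Ch. 2].
- A complete filtered ring whose associated graded ring is Noetherian is Noetherian [20, Ch. 7].

*Step 1: rings of operators.* Let $\theta=t\,d/dt$, and let $\mathcal O$ be the ring of operators $\sum_{n\ge0}t^nP_n(\theta)$, where the $P_n$ are polynomials. The *order* of an operator is the least $n$ with $P_n\ne0$. Since $P(\theta)t^n=t^nP(\theta+n)$, orders add and $\mathcal O$ is a domain.

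Let $\mathcal O_p$ be the subring defined by $\deg P_n\le n/p$. The binomial expansion of

$$C_\sigma t^\nu=t^\nu(1+\alpha t^p+\cdots)^\nu \tag{5}$$

shows that $\Gamma_p\subset\mathcal O_p$, and that each element of $\Gamma_p$ equals $1$ plus an operator of positive order.

The ring $\mathcal O_p$ is complete for the filtration by order. Its graded ring is generated by $t$ and $s=t^p\theta$, with $st-ts=t^{p+1}$. Hence $\mathcal O_p$ is Noetherian. Conjugation by $C_\sigma\in\Gamma_1$ preserves order, sends $t$ to $\sigma(t)$, and sends $s$ to a power series times $s$. Thus $\Gamma_1$ normalizes $\mathcal O_p$.

*Step 2: independence of cosets.* We claim that there is no relation $\sum_l\gamma_lR_l=0$ with nonzero $R_l\in\mathcal O_p$ and with $\gamma_l\in\Gamma_1$ distinct modulo $\Gamma_p$. Take a shortest such relation. It has at least two terms, and we may assume $\gamma_1=1$. Let $q<p$ be maximal such that all the $\gamma_l$ lie in $\Gamma_q$. Grouping the terms by cosets of $\Gamma_{q+1}$ gives

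$$\sum_\alpha\gamma_\alpha R_\alpha'=0,\qquad R_\alpha'\in\mathcal O_{q+1},$$

where $\gamma_\alpha\in\Gamma_q$ has coefficient $\alpha$ at $t^{q+1}$. At least two cosets occur, so every $R'_\alpha$ is nonzero by minimality.

Give $t^n\theta^b$ the weight $n-qb$. Up to terms of higher weight, these monomials multiply as if $t$ and $\theta$ commuted. Write $\xi$ for the commuting symbol of $t^q\theta$. By (5), $\gamma_\alpha$ has only nonnegative weights, and its part of weight zero is $e^{\alpha\xi}$. In $\mathcal O_{q+1}$, the monomial $t^n\theta^b$ has weight at least $b$, so each weight contains finitely many monomials. At the least weight occurring in the $R_\alpha'$, the relation therefore gives

$$\sum_\alpha e^{\alpha\xi}Q_\alpha(\xi)=0$$

with polynomials $Q_\alpha$ that are not all zero. This is impossible, and the claim follows.

*Step 3: a left inverse.* Let $\Lambda$ be the group generated by the nonzero entries of $A$. Its image $\bar\Lambda$ in $\Gamma_1/\Gamma_p$ is finitely generated and nilpotent, hence polycyclic. By Steps 1 and 2, the ring generated by $\Lambda$ and $\mathcal O_p$ is a crossed product

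$$\mathcal S=\bigoplus_\gamma\gamma\,\mathcal O_p,$$

where $\gamma$ runs over representatives of $\bar\Lambda$. It is a Noetherian domain.

Take a nonzero vector $x=\sum_\gamma\gamma x_\gamma$ over $\mathcal S$, and let $n$ be the least order among the components of the $x_\gamma$. Their terms of order $n$ define a nonzero vector $\bar x$ over $\mathbb C[\bar\Lambda]\otimes\mathbb C[\theta]$. Elements of $\Gamma_p$ do not change these terms, so the terms of order $n$ of $Ax$ are given by $A\bar x$. This vector is nonzero by hypothesis.

Hence $A$ is injective over $\mathcal S$, and so it is invertible over the division ring of fractions. Clearing denominators gives $BA=R\,I$, with $B$ a matrix over $\mathcal S$ and $0\ne R\in\mathcal S$. Let $t^nP(\theta)$ be the term of lowest order of $R$. If $Ah=0$, then $R$ annihilates each component of $h$. The lowest exponent of a nonzero component is therefore a root of $P$. ∎

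For the next two lemmas, let $f$ be generic and assume (3). Fix a node $i$, a head $r$ and a nonempty set $S=\mathcal N_i(r,\ell)$. Let $G_S=\bigcup_{j\in S}G(r,j)$. This subgraph is acyclic, because the lag from $r$ increases along its edges.

Write $D_v=D(r,v)$ and $\varphi_j=\varphi_{r,j}$, and let $\lambda_j$ be the leading coefficient of $\varphi_j$. Define $\tau_j=t+O(t^2)$ by

$$\varphi_j(1/t)=\lambda_j\,\tau_j(t)^{-D_j}.$$

Let $L$ be a common multiple of the $D_j$, $j\in S$. Put $L_j=L/D_j$ and $\omega=\exp(2\pi\sqrt{-1}/L)$.

For nonempty $J\subseteq S$, let $c(J)$ be the last node that lies on every path from $r$ to $J$ in $G_S$. With $c=c(J)$, the set $J$ is contained in a single set $\mathcal N_i(c,\ell')$, and $D_j=D_cD(c,j)$ for $j\in J$. Thus (3) gives

$$\sum_{j\in J}L_j\le L/D_{c(J)}. \tag{6}$$

Let $B_J\subset\mathbb C$ be the ring generated by $\mathbb Q(\omega)$, the coefficients of $f$, and the $1/\lambda_j$ with $j\in J$. It contains the coefficients of $\tau_j$ for $j\in J$.

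**Lemma 4 (Splitting).** Let $|J|\ge2$ and $e=D_{c(J)}$. There are a partition $J=J_1\cup J_2$ into nonempty sets, a series $\beta\in t\,\mathbb C[[t]]$, and a $\mathbb Q(\omega)$-algebra homomorphism $\mu:B_J\to\mathbb C[\varepsilon]/(\varepsilon^2)$ such that, for $j_0\in J_1$,

$$\mu(\tau_j\circ\tau_{j_0}^{-1})=\begin{cases}t,&j\in J_1,\\ t+\varepsilon\,t\beta(t),&j\in J_2.\end{cases}$$

Moreover, the coefficient $\beta_q$ of $t^q$ in $\beta$ is nonzero for some $q\equiv e\pmod L$.

*Proof.* By genericity, we may define $\mu$ by assigning any values to the coefficients of $f$, provided that each $\lambda_j$, $j\in J$, becomes a unit.

Put $c=c(J)$. By (6), $c\notin J$. Let $T$ be a tree formed by paths of maximal degree from $c$ to $J$, and let $c=p_0,p_1,\dots,p_n$ be the common initial part of these paths. Assign the pure power $x^{d_{v,v'}}$ to each edge $v'\to v$ of $T$ and of one path of maximal degree from $r$ to $c$. Assign zero to the other edges.

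The modifications below only add terms of lower degree. The signal $z_v$ of each $v\in T$ thus remains a monic polynomial in $z_c$, of degree $E_v=D(c,v)$. In particular, $\mu(\lambda_j)=1$. Put

$$w=1/z_c=t^e,\qquad\rho_v=z_v^{-1/E_v}=w+O(w^2).$$

Then $\mu(\tau_j)^e=\rho_j$. A node whose only nonzero incoming edge is a pure power has the same $\rho$ as its parent.

*Case $n=0$.* Choose a child $v$ of $c$, and replace the power $x^d$ on the edge $c\to v$ by $x^d+\varepsilon x^{d-1}$. Let $J_2$ consist of the nodes of $J$ at or below $v$. The lemma holds with $\beta=-t^e/(de)$.

*Case $n\ge1$.* Replace the power $x^d$ on the edge $p_0\to p_1$ by $x^d+x^{d-1}$. Note that $d$ divides $L$ and every $E_v$ with $v\ne c$.

For $1\le a\le n$, a *bypass of $p_a$* is a path in $G_S$ from some $p_{a'}$ with $a'<a$ to a node of $T$ strictly below $p_a$, with no interior node in $T$. A bypass exists, because some path from $c$ to $J$ avoids $p_a$.

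Set $a_0=n$. Given $a_{s-1}\ge1$, choose a bypass $Q_s$ of $p_{a_{s-1}}$ whose starting index $a_s$ is minimal, and call its end $v_s$. Stop at the index $m$ for which $a_m=0$. Minimality has two consequences.

- For $s\ge2$, we have $v_s=p_b$ with $a_{s-1}<b\le a_{s-2}$. Otherwise $Q_s$ would be a bypass of $p_{a_{s-2}}$ that starts before $Q_{s-1}$.
- The interiors of the $Q_s$ are disjoint. If $Q_s$ and $Q_{s'}$ with $s<s'$ shared an interior node, the beginning of $Q_{s'}$ followed by the end of $Q_s$ would contradict the choice of $a_s$.

Assign $\varepsilon_sx$ to the last edge of $Q_s$ and $x$ to its other edges. Write $\rho=\rho_{p_{a_{s-1}}}$, and define a Laurent series $Z_s$ by $z_{p_{a_s}}=Z_s(\rho)$. It depends only on $\varepsilon_{s+1},\dots,\varepsilon_m$. No bypass ends strictly between $p_{a_{s-1}}$ and $v_s$. With $E=E_{v_s}$, we therefore have

$$z_{v_s}=\rho^{-E}+\varepsilon_sZ_s(\rho),\qquad \rho_{v_s}=\rho\big(1+\varepsilon_s\rho^EZ_s(\rho)\big)^{-1/E}. \tag{7}$$

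Call a series *rich* if every sufficiently large exponent not divisible by $d$ has a nonzero coefficient. We choose $\varepsilon_m,\dots,\varepsilon_2\in\mathbb C$ in turn so that all the $Z_s$ are rich.

For $s=m$, we have $Z_m(\rho)=1/w$ and $\rho=w(1+w)^{-1/d}$. By Lagrange inversion, the coefficient of $\rho^q$ for $q\ge1$ is

$$-\frac1q\binom{q/d}{q+1}.$$

It is nonzero when $d\nmid q$, so $Z_m$ is rich.

Suppose that $Z_s$ is rich and $s\ge2$. Then $\rho_{p_{a_{s-2}}}=\rho_{v_s}$, and $z_{p_{a_{s-1}}}=\rho^{-E'}$ with $E'=E_{p_{a_{s-1}}}$. Inverting (7) gives

$$Z_{s-1}(x)=x^{-E'}-\frac{E'}{E}\,\varepsilon_s\,x^{E-E'}Z_s(x)+O(\varepsilon_s^2).$$

Each coefficient of $Z_{s-1}$ is a polynomial in $\varepsilon_s$. Since $d$ divides $E-E'$, this polynomial is nonzero for every large exponent not divisible by $d$. Choosing $\varepsilon_s$ outside a countable set makes $Z_{s-1}$ rich.

Finally, put $\varepsilon_1=\varepsilon$, and let $J_2$ consist of the nodes of $J$ at or below $v_1$. Since $v_1$ is strictly below $p_n$, both $J_2$ and $J_1=J\setminus J_2$ are nonempty. We have $\rho_j=\rho_{p_n}$ on $J_1$ and $\rho_j=\rho_{v_1}$ on $J_2$. By (7), the required identities hold with

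$$\beta(t)=-\frac1{eE}\,t^{eE}Z_1(t^e),\qquad E=E_{v_1}.$$

Take $q=eq'$ with $q'\equiv1\pmod L$ large. Then $d\nmid q'-E$, so $\beta_q\ne0$. ∎

For $a\in\mathbb Z$, put $\tau_{j,a}(t)=\omega^{-a}\tau_j(\omega^at)$. Let $I$ be a set of $\sum_{j\in J}L_j$ consecutive integers. We define a square matrix $A(J,I)$ with rows indexed by $I$ and columns indexed by the pairs $(j,b)$, where $j\in J$ and $b\in\mathbb Z/L_j\mathbb Z$. Its entry in row $a$ and column $(j,b)$ is $C_{\tau_{j,a}}$ if $a\equiv b\pmod{L_j}$, and zero otherwise.

**Lemma 5 (Arcs).** For large $p$, every matrix $A(J,I)$ is injective over $\mathbb C[\Gamma_1/\Gamma_p]$.

*Proof.* Fix the data of Lemma 4 for each $J\subseteq S$ with $|J|\ge2$, and take $p$ larger than all the integers $q$ obtained. We use induction on $|J|$. If $|J|=1$, each row and each column contains exactly one group element, and the matrix is invertible.

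Let $|J|\ge2$. Split $I$ into consecutive intervals $I_1,I_2$ with the sizes that correspond to $J_1,J_2$. Multiply row $a$ on the left by $C_{\tau_{j_0,a}}^{-1}$, and write the result in blocks:

$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.$$

The diagonal blocks are injective by induction. All the nonzero entries lie in the group of operators $C_\sigma$ such that $\sigma$ has coefficients in $B_J$ and $\mu(\sigma)\equiv t\pmod\varepsilon$. Let $H$ be the image of this group in $\Gamma_1/\Gamma_p$. A group algebra is free over the algebra of a subgroup, so it suffices to prove injectivity over $\mathbb C[H]$.

Since $p>q$, the coefficient of $\varepsilon t^{q+1}$ in $\mu(\sigma)$ defines a homomorphism $H\to\mathbb C$. It vanishes on the entries in the columns of $J_1$. On the entries of row $a$ in the columns of $J_2$, it equals $\beta_q\omega^{aq}=\beta_q\omega^{ae}$.

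By (6), $|I|\le L/e$. The points $\beta_q\omega^{ae}$, $a\in I$, are therefore distinct and in cyclic order on a circle. Those indexed by $I_1$ and by $I_2$ lie in disjoint arcs, which a line separates. Composing with a real linear form gives a homomorphism $\chi:H\to\mathbb R$. It vanishes on the columns of $J_1$ and takes a value $b_a$ in row $a$ of the columns of $J_2$, with

$$\max_{a\in I_1}b_a<\min_{a\in I_2}b_a. \tag{8}$$

For a vector $x$ over $\mathbb C[H]$, let $\operatorname{ht}(x)$ be the largest value of $\chi$ on its support, with $\operatorname{ht}(0)=-\infty$. Let $(x_1,x_2)$ lie in the kernel. The diagonal blocks are injective, so they do not annihilate the part of greatest height of a nonzero vector. Hence

$$\operatorname{ht}(x_1)=\operatorname{ht}(A_{11}x_1)=\operatorname{ht}(A_{12}x_2)\le\max_{I_1}b_a+\operatorname{ht}(x_2),$$

$$\min_{I_2}b_a+\operatorname{ht}(x_2)\le\operatorname{ht}(A_{22}x_2)=\operatorname{ht}(A_{21}x_1)\le\operatorname{ht}(x_1).$$

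By (8), $x_2=0$, and then $x_1=0$. ∎

*Proof of Theorem 3.* Necessity is Proposition 1. Assume (3). By Proposition 2, we must show that each $K_i$ has finite dimension.

First consider one set $S=\mathcal N_i(r,\ell)$, with $r$ a head, and a solution in $\mathcal P^S$ of

$$\sum_{j\in S}g_j\circ\varphi_j=0. \tag{9}$$

Put $h_{j,a}(t)=g_j\big(\lambda_j(\omega^at)^{-D_j}\big)$. This series depends on $a$ only modulo $L_j$. Evaluating (9) at $1/(\omega^at)$ gives

$$\sum_{j\in S}C_{\tau_{j,a}}h_{j,a}=0\qquad\text{for all }a.$$

Thus $A(S,I)h=0$. If $g_j\ne0$, the lowest exponent of $h_{j,a}$ is $-D_j\deg g_j$. Lemmas 5 and 3 now bound $\deg g_j$ independently of the solution. Hence the solutions of (9) form a finite-dimensional space.

It remains to combine the heads. We use the classical argument that bounds the rank of a web [16]. The nonempty sets $\mathcal N_i(r,\ell)$ with $r$ a head partition $\mathcal N_i$. Call them $S_s=\mathcal N_i(r_s,\ell_s)$, for $1\le s\le M$. For $g\in K_i$, put $H_s=\sum_{j\in S_s}g_j\circ\varphi_{r_s,j}$. By (2),

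$$\sum_{s=1}^MH_s\big(y_{r_s}^{k-\ell_s}\big)=0.$$

Take $k$ large. Suppose that the $H_s$ are not all zero, and let $n$ be their least order of vanishing at the origin. The terms of degree $n$ give a nontrivial relation among the $n$th powers of $M$ nonzero linear forms, which are pairwise independent by Lemma 2. Such powers are independent when $n\ge M-1$, as one sees by restricting to a generic plane and using a Vandermonde matrix. So $n\le M-2$.

By linearity, the tuple $(H_s)$ is determined by its coefficients of degree at most $M-2$. The map $g\mapsto(H_s)$ on $K_i$ thus has a finite-dimensional image. Its kernel consists of solutions of the $M$ equations (9), and is finite-dimensional too. Hence $\dim K_i<\infty$. ∎

## VI. Conclusions

For generic additive polynomial networks satisfying Assumptions 1 and 2, Kraft's inequality takes the place of vertex-disjoint paths. At the dominating nodes, it decides for every digraph whether the measurements leave finitely or infinitely many free parameters. Along forests it guarantees identifiability, and it gives exact conditions for the series-parallel and layered networks of Theorem 2.

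Two questions remain. The first is to determine the dimension of the finite remainder on an arbitrary digraph. The second concerns analytic candidates, for which our sufficient conditions do not hold as stated. For example, the quadratics $(x-a)^2-a^2$ and $(x-b)^2-b^2$ with $a\neq b$ meet Kraft's inequality with equality, yet $\cos(\pi(x-a)/(b-a))$ is an entire function of each of them. We do not know whether the strict inequality is enough for entire candidates.
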